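\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\bf A Short Convergence Proof for Distributed Multi-Agent Reinforcement Learning with Directed Coordination Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jing, Bai, George, Chakrabortty and Sharma gave a convergence theorem for a distributed zeroth-order learning algorithm in which each agent evaluates only the rewards it can influence. Their proof rests on three lemmas and on several quoted estimates for Gaussian smoothing. We give a short, self-contained proof that uses a single Gaussian identity twice. It yields the stated constants and reduces the second-order error by a factor $\sqrt d$, where $d$ is the number of policy parameters. The original argument also uses an unstated inequality that can fail when the noises of different agents are correlated. In a separate discussion we show that the theorem remains true without this inequality.
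\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning (MARL), a network of agents maximizes the sum of their rewards. Zeroth-order optimization (ZOO) needs only the observed returns of perturbed policies \cite{flaxman,nesterov}, but a distributed implementation usually estimates the global return by consensus \cite{zhangzav}. Jing et al.\ \cite{jing} showed that, on a directed coordination graph, an agent needs only the returns of the agents reachable from it. Their main result \cite[Theorem 1]{jing} bounds the number of episodes needed to reach approximate stationarity of the Gaussian-smoothed objective.

The proof in \cite{jing} smooths every local value-function, compares its gradient with the global one, and proves separate lemmas on the mean and the second moment of the estimator. It then quotes from Nesterov and Spokoiny \cite{nesterov} that smoothing an $L$-Lipschitz function at radius $\delta$ gives a $\sqrt d L/\delta$-Lipschitz gradient, and applies the descent lemma. The extension \cite{jing2} to several coupling graphs also works through smoothed local objectives, and a smoothness constant of order $\sqrt dL/\delta$ appears in other ZOO analyses, e.g., \cite{residual,wang}. We know of no earlier simplification of the proof in \cite{jing}.

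In this paper we smooth only the global objective and estimate its change over one episode directly. There are two contributions.
\begin{enumerate}
\item We replace the whole argument of \cite{jing}, including its three lemmas and the estimates it quotes, by one short proof. The Gaussian gradient formula identifies the mean of the update, and the same formula, integrated along the update, bounds the error.
\item We remove a condition on the noise that \cite{jing} uses without stating it. This takes a further argument, which is needed only where the proof in \cite{jing} does not apply.
\end{enumerate}

The ingredients of the short proof are known. The use of reachability is due to \cite{jing}. The gradient formula, the bound on the smoothing error and the telescoping sum come from \cite{nesterov,ghadimi}. The dimension-free smoothness constant $L/\delta$, which underlies inequality \eqref{remainder} below, appears in Duchi, Bartlett and Wainwright \cite[Appendix E]{duchi} in the context of convex optimization. Testing a Gaussian gradient formula against one fixed direction is also a standard device, see, e.g., \cite{salman}.

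Section \ref{sec:problem} recalls the model and the algorithm. Section \ref{sec:main} contains the short proof, Section \ref{sec:corr} treats correlated noises, and Section \ref{sec:concl} concludes.

\textbf{Notation}: $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The vector $v\sim\mathcal N(0,I_d)$ is independent of everything else, and $f^\delta(\theta)=\E[f(\theta+\delta v)]$. The mean length of a standard Gaussian vector in $\R^n$ is denoted by $m_n$. Thus $m_n\le\sqrt n$ and $m_1=\sqrt{2/\pi}$.

\section{Problem Formulation}\label{sec:problem}

\subsection{Cooperative MARL on a Directed Graph}

The setting is that of \cite{jing}. The agents $\mathcal V=\{1,\dots,N\}$ are the vertices of a directed coordination graph $\mathcal G_C=(\mathcal V,\mathcal E_C)$. Let $\mathcal I_i$ consist of $i$ and its in-neighbors. An episode starts from a joint state with a fixed distribution $\mathcal D$. At each time, agent $i$ draws an action from a policy that depends on the states in $\mathcal I_i$ and on a parameter $\theta_i\in\R^{d_i}$, $d_i\ge1$. Its next state is drawn from a kernel that depends on the states and actions in $\mathcal I_i$. The joint policy and kernel are the products of the individual ones. The reward of an agent depends on its own state and action.

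Let $\theta=(\theta_1,\dots,\theta_N)\in\R^d$, and let $J_i(\theta)$ be the expected discounted return of agent $i$ over an episode. The objective is $J=\sum_{i\in\mathcal V}J_i$.

\begin{assumption}\label{as:lip}
Each $J_i$ is $L_i$-Lipschitz on $\R^d$.
\end{assumption}

Hence $J$ is $L$-Lipschitz with $L=\sum_iL_i$, which we take to be positive.

\subsection{Local Value-Functions and the Learning Algorithm}

Let $\mathcal I_i^L$ consist of $i$ and all vertices reachable from $i$. The local value-function of agent $i$ is $\hat J_i=\sum_{j\in\mathcal I_i^L}J_j$.

\begin{assumption}\label{as:comm}
In each episode, agent $i$ receives the observed returns of the agents in $\mathcal I_i^L$.
\end{assumption}

In episode $k$, the agents draw $u^k\sim\mathcal N(0,I_d)$ and run the policy $\theta^k+\delta u^k$. Agent $j$ observes the return $J_j(\theta^k+\delta u^k)+\xi_j^k$. The noise $\xi^k\sim\mathcal H$ is drawn independently of $u^k$ and of the past, with $\E[\xi_j]=0$ and $\E[\xi_j^2]=\sigma_j^2$. Put $\hat\xi_i=\sum_{j\in\mathcal I_i^L}\xi_j$. Starting from a given $\theta^0$, Algorithm 1 of \cite{jing} is
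\begin{equation}\label{alg}
\theta^{k+1}=\theta^k+\eta g^k,\qquad
g_i^k=\frac{\hat J_i(\theta^k+\delta u^k)+\hat\xi_i^k}{\delta}\,u_i^k,\quad i\in\mathcal V.
\end{equation}

\begin{assumption}\label{as:bound}
There are constants $J_i^*>0$ with $|J_i|\le J_i^*$ on $\R^d$.
\end{assumption}

The constants in the theorem are
\[
J^*=\sum_{i\in\mathcal V}J_i^*,\qquad
J_0=\max_i\sum_{j\in\mathcal I_i^L}J_j^*,\qquad
\sigma_0^2=\max_i\sum_{j\in\mathcal I_i^L}\sigma_j^2,\qquad
M=J_0^2+\sigma_0^2.
\]
The proof of \cite[Lemma 3]{jing} uses the inequality
\begin{equation}\label{noise}
\E[\hat\xi_i^{\,2}]\le\sum_{j\in\mathcal I_i^L}\sigma_j^2,\qquad i\in\mathcal V,
\end{equation}
which holds, for instance, when the $\xi_j$ are uncorrelated. We use it in the same way in Section \ref{sec:main} and remove it in Section \ref{sec:corr}.

\section{Convergence Result}\label{sec:main}

The following is \cite[Theorem 1]{jing}, with \eqref{noise} made explicit.

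\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{as:lip}--\ref{as:bound} and \eqref{noise} hold. Given $\epsilon>0$, let $\delta=\frac{\epsilon}{L\sqrt d}$, $\eta=\frac{\epsilon^{1.5}}{d^{1.5}\sqrt K}$ and $B=J^*-J^\delta(\theta^0)+L^4(J_0^2+\sigma_0^2)/2$.

(i) For every $\theta\in\R^d$, we have $|J^\delta(\theta)-J(\theta)|\le\epsilon$.

(ii) If $K\ge d^3B^2/\epsilon^5$, the iterates \eqref{alg} satisfy
\[
\frac1K\sum_{k=0}^{K-1}\E\big[\|\nabla J^\delta(\theta^k)\|^2\big]\le\epsilon .
\]
\end{theorem}

\begin{proof}
Statement (i) follows from $|J^\delta(\theta)-J(\theta)|\le L\delta\,\E\|v\|\le L\delta\sqrt d$.

For (ii), since $J$ is bounded, we may differentiate the Gaussian density under the integral defining $J^\delta$. Thus $J^\delta$ is smooth and
\begin{equation}\label{grad}
\nabla J^\delta(\theta)=\delta^{-1}\E[J(\theta+\delta v)\,v].
\end{equation}
Condition on $\theta^k=\theta$ and omit the index $k$.

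\emph{Step 1: the update.} No edge leaves $\mathcal I_i^L$. The agents outside this set therefore observe, and are driven by, only one another, so $J_j$ does not depend on $\theta_i$ for $j\notin\mathcal I_i^L$. Hence $(J-\hat J_i)(\theta+\delta u)$, like $\hat\xi_i$, is independent of the centered vector $u_i$, and $\E[g_i]=\delta^{-1}\E[J(\theta+\delta u)u_i]$. Given $u$, the numerator in \eqref{alg} has second moment at most $M$ by \eqref{noise}. With \eqref{grad}, this gives
\begin{equation}\label{moments}
\E[g]=\nabla J^\delta(\theta),\qquad \E\|g\|^2\le Md/\delta^2 .
\end{equation}

\emph{Step 2: the gain.} For a fixed $h\in\R^d$, integrate \eqref{grad} along the segment from $\theta$ to $\theta+h$. The Lipschitz property of $J$ and $\E|\langle v,h\rangle|=m_1\|h\|$ give
\begin{align}
&J^\delta(\theta+h)-J^\delta(\theta)-\langle\nabla J^\delta(\theta),h\rangle\notag\\
&\qquad=\frac1\delta\int_0^1\E\big[\big(J(\theta+sh+\delta v)-J(\theta+\delta v)\big)\langle v,h\rangle\big]\,ds
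\ \ge\ -\frac{m_1L}{2\delta}\|h\|^2 .\label{remainder}
\end{align}
Take $h=\eta g$ and average, using \eqref{moments} and $m_1\le1$:
\begin{equation}\label{gain}
\E[J^\delta(\theta+\eta g)]-J^\delta(\theta)\ge\eta\|\nabla J^\delta(\theta)\|^2-\lambda M,
\qquad \lambda:=\frac{L\eta^2d}{2\delta^3}.
\end{equation}
Summing over the episodes and using $J^\delta\le J^*$, we obtain
\begin{align}
\frac1K\sum_{k=0}^{K-1}\E\big[\|\nabla J^\delta(\theta^k)\|^2\big]
&\le\frac{J^*-J^\delta(\theta^0)}{\eta K}+\frac{\lambda M}{\eta}\notag\\
&=\frac{d^{1.5}}{\epsilon^{1.5}\sqrt K}\left[J^*-J^\delta(\theta^0)+\frac{L^4M}{2\sqrt d}\right].\label{rate}
\end{align}
The bracket is at most $B$, and (ii) follows.
\end{proof}

\textbf{Advantage Analysis.} The potential $J^\delta$ and the final summation are those of \cite{jing}. The savings come before them. Applying the graph structure to the estimator itself makes the functions $\hat J_i^\delta$, their gradients and the factorizations of Gaussian integrals unnecessary. The single computation \eqref{remainder} replaces both the Lipschitz estimate for $\nabla J^\delta$ and the descent lemma.

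That computation involves only the component of $v$ along $h$, which explains the extra factor $1/\sqrt d$ in \eqref{rate}. With the larger step-size $\eta=\epsilon^{1.5}/(d^{1.25}\sqrt K)$, the bound in the first line of \eqref{rate} equals $d^{1.25}B/(\epsilon^{1.5}\sqrt K)$. In that case $K\ge d^{2.5}B^2/\epsilon^5$ episodes suffice.

\begin{remark}
The proof needs only that $\E[\hat\xi_i^k]=0$ and \eqref{noise} hold conditionally on $\theta^k$ and $u^k$. In Theorem \ref{th:main}, the law of the noise may therefore depend on the policy being evaluated.
\end{remark}

\section{Discussions on Correlated Noises}\label{sec:corr}

Section \ref{sec:main} proves the theorem in every case covered by the argument of \cite{jing}. However, \eqref{noise} is not among the hypotheses printed there, and \cite[Lemma 3]{jing} can fail without it. Take two mutually reachable agents with $J_1=J_2=0$, $J_1^*=J_2^*=1/2$, and $\xi_1=\xi_2$ of variance one. Then $\E\|g_i\|^2=4d_i/\delta^2$, whereas that lemma gives the bound $3d_i/\delta^2$.

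We now show that the spare factor $\sqrt d$ in \eqref{rate} pays for arbitrary correlations. Given $\xi$, the noise in the update is Gaussian, so it merely enlarges the smoothing covariance. A related averaging effect of Gaussian directions is used for smooth objectives in \cite{yue}. The next lemma lets us restrict attention to small step-sizes.

\begin{lemma}\label{le:grad}
Under Assumptions \ref{as:lip} and \ref{as:bound}, $\|\nabla J^\delta(\theta)\|^2\le0.51\,LJ_0/\delta$ for all $\theta\in\R^d$.
\end{lemma}

\begin{proof}
Fix $j$ with $L_j>0$ and a unit vector $w$. Put $z=\langle v,w\rangle$ and $r=J_j^*/(L_j\delta)$. Averaging \eqref{grad}, applied to $J_j$, over $v$ and its reflection $v-2zw$ gives
\[
\langle\nabla J_j^\delta(\theta),w\rangle\le L_j\,\E\big[|z|\min(|z|,r)\big]=L_j\,\mathbb P(|z|\le r),
\]
where the equality is integration by parts. A centered square has no more Gaussian mass than the centered disc of the same area. This is P\'olya's inequality \cite{polya}: $\mathbb P(|z|\le r)^2\le1-e^{-y}$ with $y=2r^2/\pi$.

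At the maximum of $(1-e^{-y})/\sqrt y$ over $y>0$ we have $e^y=1+2y$, and so $y>5/4$ because $e^{5/4}<7/2$. The maximum value is therefore $2\sqrt y/(1+2y)<2\sqrt5/7$. It follows that $\mathbb P(|z|\le r)^2\le(2\sqrt5/7)\sqrt{2/\pi}\,r\le0.51r$. Thus $\|\nabla J_j^\delta\|^2\le0.51L_jJ_j^*/\delta$, which also holds when $L_j=0$.

By Step 1 above, $\nabla_{\theta_i}J^\delta=\sum_{j\in\mathcal I_i^L}\nabla_{\theta_i}J_j^\delta$. The Cauchy--Schwarz inequality with weights $J_j^*$ now gives
\[
\|\nabla J^\delta\|^2\le J_0\sum_{i,j}\frac{\|\nabla_{\theta_i}J_j^\delta\|^2}{J_j^*}
=J_0\sum_j\frac{\|\nabla J_j^\delta\|^2}{J_j^*}\le\frac{0.51\,LJ_0}{\delta}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:corr}
Theorem \ref{th:main} holds without \eqref{noise}, with the same $\delta$, $\eta$ and $B$.
\end{theorem}

\begin{proof}
Only (ii) involves the noise. If $d=1$, then $N=1$ and \eqref{noise} holds, so let $d\ge2$. By Lemma \ref{le:grad} we may assume $\epsilon<0.51LJ_0/\delta$, that is, $\delta^2<0.51J_0/\sqrt d$. The condition on $K$ and $B\ge L^4M/2$ give $\eta\le\epsilon^4/(d^3B)\le2\delta^4/(dM)$. Hence
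\begin{equation}\label{small}
\frac{\eta}{\delta^2}\le\frac{1.02\,J_0}{d^{1.5}M}.
\end{equation}
It suffices to prove \eqref{gain} with $\lambda\sqrt d\,M$ in place of $\lambda M$, since the bracket in \eqref{rate} then equals $B$.

Condition on $\theta^k=\theta$ and write $\eta g=a+b$, where
\[
a_i=\frac\eta\delta\hat J_i(\theta+\delta u)u_i,\qquad b=Du,\qquad
D=\frac\eta\delta\operatorname{diag}(\hat\xi_1I_{d_1},\dots,\hat\xi_NI_{d_N}).
\]
Then $\|a\|\le\eta J_0\|u\|/\delta$ and $\E[b\mid u]=0$, and Step 1 gives $\E[a]=\eta\nabla J^\delta(\theta)$. By Cauchy--Schwarz, $\max_i\hat\xi_i^{\,2}\le\sigma_0^2\sum_{j:\sigma_j>0}\xi_j^2/\sigma_j^2$ almost surely. Since $N\le d$, this yields $\E\|D\|^2\le\eta^2d\sigma_0^2/\delta^2$.

Applying \eqref{remainder} at $\theta+b$ with $h=a$, we get
\begin{equation}\label{split}
\E[J^\delta(\theta+\eta g)]\ge\E[J^\delta(\theta+b)]+\E\langle\nabla J^\delta(\theta+b),a\rangle-\lambda m_1J_0^2 .
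\end{equation}
Given $\xi$, the vector $b+\delta v$ has the law of $Sv$ with $S=(\delta^2I_d+D^2)^{1/2}$, and $\|S-\delta I_d\|\le\|D\|^2/(2\delta)$. The first term on the right of \eqref{split} therefore satisfies
\begin{equation}\label{first}
\E[J^\delta(\theta+b)]=\E[J(\theta+Sv)]\ge J^\delta(\theta)-\frac{Lm_d}{2\delta}\E\|D\|^2\ge J^\delta(\theta)-\lambda m_d\sigma_0^2 .
\end{equation}

For the second term, differentiating the Gaussian density twice gives, for fixed $b$,
\[
b^\top\nabla^2J^\delta(x)\,b=\delta^{-2}\E\big[J(x+\delta v)\big(\langle v,b\rangle^2-\|b\|^2\big)\big].
\]
This function of $x$ is $L\|b\|^2/\delta^2$-Lipschitz, because $\E|z^2-1|=\sqrt{8/(\pi e)}<1$ for $z\sim\mathcal N(0,1)$. Taylor's formula for $s\mapsto\langle\nabla J^\delta(\theta+sb),a\rangle$ thus gives
\[
\langle\nabla J^\delta(\theta+b),a\rangle\ge\langle\nabla J^\delta(\theta),a\rangle+a^\top\nabla^2J^\delta(\theta)\,b-\frac{L}{2\delta^2}\|a\|\|b\|^2 .
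\]
The Hessian term has mean zero, since $a$ is a function of $u$. Using the independence of $D$ and $u$, the identity $\E\|u\|^3=(d+1)m_d$, and \eqref{small}, we find
\begin{equation}\label{second}
\E\langle\nabla J^\delta(\theta+b),a\rangle\ge\eta\|\nabla J^\delta(\theta)\|^2-\lambda q_d\frac{J_0^2\sigma_0^2}{M},
\qquad q_d=\frac{1.02(d+1)m_d}{d^{1.5}}.
\end{equation}

Put $\alpha=\sqrt d-m_1$ and $\beta=\sqrt d-m_d$. By \eqref{split}--\eqref{second}, it remains to show that $q_dJ_0^2\sigma_0^2\le(\alpha J_0^2+\beta\sigma_0^2)M$. By Cauchy--Schwarz, the right side is at least $(\sqrt\alpha+\sqrt\beta)^2J_0^2\sigma_0^2$, so it is enough to check that
\[
q_d\le1.36<(\sqrt\alpha+\sqrt\beta)^2 .
\]
Recall that $m_2=\sqrt{\pi/2}$, $m_3=2m_1$ and $m_4=3m_2/2$. We have $q_2=1.355\ldots$, and $q_d\le1.02(1+1/d)\le1.36$ for $d\ge3$. The quantity $(\sqrt\alpha+\sqrt\beta)^2$ exceeds $1.40$, $1.78$ and $2.08$ for $d=2,3,4$, respectively. For $d\ge5$ it is at least $\alpha>1.43$.
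\end{proof}

\section{Conclusions}\label{sec:concl}

We derived the convergence theorem of \cite{jing} from the Gaussian gradient formula and the fact that no edge leaves a reachable set. Under the noise condition used in the original proof, the short argument also lowers the factor $d^3$ in the episode bound to $d^{2.5}$ after a change of step-size. A separate argument showed that the theorem as printed holds for arbitrarily correlated noises. That argument uses a fixed noise distribution $\mathcal H$, as in \cite{jing}. We have not determined whether the same constants hold when the noises are both arbitrarily correlated and dependent on the policy.

\end{document}
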